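# Wasserstein Smoothing, One Move at a Time: A Short Proof of Certified Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein adversarial attacks fool an image classifier by moving small amounts of intensity over short distances. Levine and Feizi (2020) showed that a classifier becomes certifiably robust to these attacks when it is averaged over random Laplace exchanges of intensity between adjacent pixels. Their proof rewrites the Wasserstein distance as a minimum-flow problem, transfers the classifier to a space of flows, and applies an existing $L_1$ certificate there. In this work, we prove the same theorem, with the same constant, without any of these steps. A one-variable substitution bounds the effect of moving intensity between two adjacent pixels, and multiplying these bounds along a transport plan gives the certificate. The proof is self-contained and applies unchanged to color images.

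## 1 Introduction

A robustness certificate guarantees that a classifier's prediction at an image $x$ cannot be overturned by any perturbation within a stated radius. Most certificates measure this radius in an $L_p$ norm. Randomized smoothing, which averages the class scores over noisy copies of $x$, is a standard way to obtain them (Lecuyer et al., 2019; Cohen et al., 2019).

Wong et al. (2019) proposed a different threat model, in which the attacker transports pixel intensity and pays for the distance traveled. Levine and Feizi (2020) gave the first certified defence for this model, *Wasserstein smoothing*. To analyze it, they use a linear program of Ling and Okada (2007) to express the Wasserstein distance as the least $L_1$ norm of a flow. They then represent images as flows out of a reference image and invoke the $L_1$ certificate of Lecuyer et al. (2019). Later work on network verification (Wegel et al., 2021) and time series (Wang et al., 2023) keeps this reduction to $L_1$, and we know of no earlier proof of the certificate that avoids it.

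Differential privacy suggests another route. There, a multiplicative bound between neighboring databases is extended to distant ones by applying it repeatedly, an argument known as group privacy (Dwork et al., 2006; Chatzikokolakis et al., 2013). The version closest to ours is in Haney et al. (2015, Section 3), who chain such bounds along shortest paths in a graph, including a grid, one record at a time. Fernandes et al. (2019) combine per-word bounds into an earth mover's bound for documents. Within randomized smoothing, the differential method of Yang et al. (2020) also builds certificates from local estimates.

In this work, we apply the chaining idea directly to the smoothed scores of an image. We treat an attack as a sequence of moves between adjacent pixels, each of which only shifts one noise variable. The theorem is due to Levine and Feizi, and our contributions concern its proof:

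- We derive the certificate from the definition of a transport plan and one inequality for the scalar Laplace density. No minimum-flow formula, reference image, or $L_1$ certificate is used.
- We obtain the color version from the same proof, with no decomposition or rescaling of channels.

## 2 Background

We identify an image with a probability distribution $x\in[0,1]^{n\times m}$ on the pixels $[n]\times[m]$. For pixels $u=(u_1,u_2)$ and $v=(v_1,v_2)$, let
$$d(u,v)=|u_1-v_1|+|u_2-v_2|.$$
Two pixels are *adjacent* if $d(u,v)=1$. We write $\mathbf 1_u$ for the array equal to $1$ at $u$ and $0$ elsewhere.

**Definition 2.1.** A *transport plan* from $x$ to $x'$ is a family of numbers $\Pi_{uv}\ge0$ with $\sum_v\Pi_{uv}=x_u$ and $\sum_u\Pi_{uv}=x'_v$. The *1-Wasserstein distance* is the least cost of such a plan:
$$W_1(x,x')=\min_\Pi\sum_{u,v}\Pi_{uv}\,d(u,v).\tag{1}$$

Transposing a plan shows that $W_1(x,x')=W_1(x',x)$.

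## 3 Robustness Certificate

We begin with the smoothing scheme of Levine and Feizi. Let $E$ be the set of grid edges, that is, pairs $(u,v)$ with $v$ directly below or directly to the right of $u$.

**Definition 3.1.** For $z\in\mathbb R^{n\times m}$ and $\delta\in\mathbb R^E$, the result of sending $\delta_{uv}$ across each edge $(u,v)$ is
$$\Delta(z,\delta)=z+\sum_{(u,v)\in E}\delta_{uv}\,(\mathbf 1_v-\mathbf 1_u).\tag{2}$$

This is their map $\Delta$, with the vertical and horizontal entries of $\delta$ indexed together.

**Definition 3.2.** Let $\sigma>0$ and $\lambda=\sqrt2/\sigma$. We write $\delta\sim\mathcal L(\sigma)$ if the coordinates of $\delta$ are independent Laplace variables with mean zero and standard deviation $\sigma$, so that each has density
$$p(s)=\tfrac\lambda2\,e^{-\lambda|s|}.$$

For any measurable score function $f:\mathbb R^{n\times m}\to[0,1]^k$, the smoothed scores are
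$$\bar f(z)=\mathop{\mathbb E}_{\delta\sim\mathcal L(\sigma)}\big[f(\Delta(z,\delta))\big].\tag{3}$$
Note that (3) is defined for every real array $z$. Our only lemma limits how fast these scores can change.

**Lemma 1.** *For every class $c$ and all images $x,x'$,*
$$\bar f_c(x')\le e^{\lambda W_1(x,x')}\,\bar f_c(x).$$

The certificate follows by applying this to the predicted class and to each competitor.

**Theorem 1** (Levine and Feizi, 2020). *Suppose that an image $x$, a class $i$ and a radius $\rho\ge0$ satisfy*
$$\bar f_i(x)\ge e^{2\sqrt2\rho/\sigma}\max_{j\ne i}\bar f_j(x).\tag{4}$$
*Then $\bar f_i(\tilde x)\ge\max_{j\ne i}\bar f_j(\tilde x)$ at every image $\tilde x$ with $W_1(x,\tilde x)\le\rho$.*

Appendix A gives both proofs in full.

## 4 Intuition: Two-Pixel Case

Consider the $1\times2$ images $x_t=(1-t,t)$, for which $W_1(x_0,x_t)=t$. There is a single noise variable, and
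$$\Delta(x_t,\delta)=(1-t-\delta,\;t+\delta)=\Delta(x_0,\delta+t).$$
An attacker who moves mass $t$ has therefore only shifted the noise by $t$. This changes the noise density, and hence each score, by a factor of at most $e^{\lambda t}$. In a larger image, every edge behaves in this way once the noise on the other edges is held fixed.

Two pixels also show that the constant in (4) cannot be lowered. Fix $0<\rho\le\frac12$, and let $f_1$ and $f_2$ be the indicators of $z_2\le0$ and $z_2\ge2\rho$. For $0\le t\le2\rho$,
$$\bar f_1(x_t)=\tfrac12e^{-\lambda t},\qquad \bar f_2(x_t)=\tfrac12e^{-\lambda(2\rho-t)}.$$
At $x_0$, condition (4) holds with equality for $i=1$. Class 2 has the strictly larger score at $x_t$ for every $t\in(\rho,2\rho]$.

## 5 Conclusion

We have proved the Wasserstein smoothing certificate by following an attack one move at a time. Moving mass $t$ to an adjacent pixel multiplies a smoothed score by at most $e^{\lambda t}$. The sizes of the moves that carry out a transport plan add up to its cost, which is how the Wasserstein distance enters the bound.

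## Appendix A: Proofs

**Lemma 1.** *For every class $c$ and all images $x,x'$, we have $\bar f_c(x')\le e^{\lambda W_1(x,x')}\bar f_c(x)$.*

*Proof.* A *move of size* $t\ge0$ replaces an array $z$ by $z'=z+t(\mathbf 1_b-\mathbf 1_a)$, where $a$ and $b$ are adjacent pixels. We first show that
$$\bar f_c(z')\le e^{\lambda t}\,\bar f_c(z).\tag{5}$$
Let $s$ be the coordinate of $\delta$ on the edge joining $a$ and $b$. Fix the other coordinates and write $h(s)=f_c(\Delta(z,\delta))\ge0$. By (2), $f_c(\Delta(z',\delta))=h(s\pm t)$, with the sign set by the orientation of the edge. The triangle inequality gives $p(s\mp t)\le e^{\lambda t}p(s)$, so
$$\int_{\mathbb R} h(s\pm t)\,p(s)\,ds=\int_{\mathbb R} h(s)\,p(s\mp t)\,ds\le e^{\lambda t}\int_{\mathbb R} h(s)\,p(s)\,ds.$$
Averaging over the other coordinates, which are independent of $s$, proves (5).

Now let $\Pi$ be an optimal plan from $x$ to $x'$. Starting at $x$, take the pairs $(u,v)$ in any order and carry mass $\Pi_{uv}$ from $u$ to $v$, first vertically and then horizontally. This takes $d(u,v)$ moves of size $\Pi_{uv}$. At the end, each pixel $w$ holds
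$$x_w-\sum_v\Pi_{wv}+\sum_u\Pi_{uw}=x'_w.$$
Applying (5) at every move gives
$$\bar f_c(x')\le\bar f_c(x)\prod_{u,v}e^{\lambda\Pi_{uv}d(u,v)}=e^{\lambda W_1(x,x')}\,\bar f_c(x).\qquad\square$$

**Theorem 1.** *If $\bar f_i(x)\ge e^{2\sqrt2\rho/\sigma}\max_{j\ne i}\bar f_j(x)$ and $W_1(x,\tilde x)\le\rho$, then $\bar f_i(\tilde x)\ge\max_{j\ne i}\bar f_j(\tilde x)$.*

*Proof.* Recall that $\lambda=\sqrt2/\sigma$. For each $j\ne i$, use Lemma 1, then the hypothesis, then Lemma 1 with the two images exchanged:
$$\bar f_j(\tilde x)\le e^{\lambda\rho}\,\bar f_j(x)\le e^{-\lambda\rho}\,\bar f_i(x)\le\bar f_i(\tilde x).\qquad\square$$

**Corollary 1** (Levine and Feizi, 2020). *Let $x$ and $\tilde x$ be color images of total mass one whose corresponding channels have equal mass. Define $W_1$ using only plans that keep mass within its channel, and smooth each channel with an independent draw from $\mathcal L(\sigma)$. Then Theorem 1 holds for $x$ and $\tilde x$.*

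*Proof.* Take the pixels and edges to be those of three disjoint grids. An allowed plan only carries mass between pixels of the same grid, so both proofs above apply word for word. $\square$

## Appendix B: Comparison to the Proof in Levine and Feizi (2020)

The original proof has four stages:

1. It cites the theorem of Ling and Okada that (1) is equivalent to a linear program over nonnegative flows between adjacent pixels.
2. It converts between nonnegative and signed flows, checking feasibility and cost in both directions, to obtain $W_1(x,x')=\min\{\|\delta\|_1:\Delta(x,\delta)=x'\}$.
3. It fixes a reference image, defines an auxiliary classifier on flows, and chooses compatible flow representatives of $x$ and $\tilde x$.
4. It cites the multivariate $L_1$ certificate of Lecuyer et al. for the auxiliary classifier.

The first three stages package the whole attack as a single vector of small $L_1$ norm, so that the fourth can be applied. Inequality (5) holds at every array, which lets us account for each move as it is made. We therefore never construct a flow between the two images or estimate its norm. The identity in stage 2, which is of independent interest, is neither used nor reproved.

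Three elementary ingredients are shared with the results cited in stages 1 and 4. Routing mass along grid paths underlies the program of Ling and Okada (2007). The bound on a shifted density is the one behind the Laplace mechanism of Dwork et al. (2006). The final comparison of two classes follows Lecuyer et al. (2019). Each is written out in Appendix A, so the proof depends on no cited result.
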